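# The Price of Acceleration: Euler Integration and the Optimal Speed–Stability Trade-off in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Euler discretizations of a three-parameter momentum ODE interpolate between gradient descent, which is a contraction, and Nesterov's method, which can amplify perturbations exponentially. We ask whether another ODE, another integrator, or a different algorithm altogether can reach the same speed with less amplification. Up to a constant in the exponent, none can. A deterministic first-order method with bounded steps that reaches accuracy $\epsilon$ a large factor $S$ faster than gradient descent amplifies some perturbation of its starting point by $(1/\epsilon)^{\Omega(S)}$, and explicit Euler achieves $(1/\epsilon)^{O(S)}$. We assume no linearity, stationarity or span condition. The proof shows that every such method has a stability polynomial, which is controlled on an interval by the accuracy and on a complex disc by the amplification. It also follows that gradient descent has exactly the best contraction factor, and that every such method with rate $O(1/N^2)$ on convex functions is exponentially unstable.

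## 1 Introduction

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly-convex functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, in any dimension $d$. We write $x^*$ for the minimizer, $f^*=f(x^*)$ and $\kappa=L/\mu>1$. Zhang et al. (2021) model momentum methods on this class by

$$\dot X=-m\nabla f(X)-nV,\qquad \dot V=\nabla f(X)-qV. \tag{GM-ODE}$$

The explicit Euler scheme with step $\sqrt s$ is

$$x_{k+1}=x_k-m\sqrt s\,\nabla f(x_k)-n\sqrt s\,v_k,\qquad v_{k+1}=v_k+\sqrt s\,\nabla f(x_k)-q\sqrt s\,v_k. \tag{EE}$$

They show that EE is a reparameterization of semi-implicit Euler, and that it includes both gradient descent and Nesterov's method. So the simplest integrator is enough for speed. This leaves open whether a more elaborate model or integrator could be equally fast and more stable.

**Contraction and shadowing.** The stability that controls the propagation of numerical errors concerns the distance between two runs. Orvieto and Lucchi (2019) use the contractivity of gradient descent to prove that it shadows the gradient flow. They suggest that the failure of this argument for momentum is tied to acceleration itself. Zhang et al. (2021, Sec. 5) describe their convergent parameter ranges as contractive. Their error bound, however, only uses convergence to $x^*$, and does not estimate how fast nearby runs separate.

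**Instability of Nesterov's method.** Chen et al. (2018) proved polynomial trade-offs between convergence and algorithmic stability. Attia and Koren (2021) then showed that Nesterov's method amplifies perturbations exponentially on smooth convex functions, and asked whether some other accelerated method is polynomially stable. For uniform stability at a given sample size, they later obtained such a method, up to logarithmic factors (Attia and Koren, 2022). That result does not control arbitrarily small perturbations.

For linear time-invariant methods, Lessard and Seiler (2020) showed that a sector condition on the gradient cannot certify a better rate than that of gradient descent. Sharp worst-case rates for stationary linear methods have been obtained from rotating trajectories (Goujaud et al., 2023; Pasechnyuk-Vilensky and Takáč, 2026). We know of no exponential lower bound on instability that covers general algorithms.

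**Stability polynomials.** An explicit Runge–Kutta method acts on linear problems through a polynomial. With $N$ stages, its real stability interval can have length of order $N^2$. Its stability disc is never larger than that of $N$ Euler steps (Jeltsch and Nevanlinna, 1978). Hessians have real spectra, so it is not evident that the disc matters in optimization, although Sanz-Serna and Zygalakis (2020) found that contractivity on convex gradient systems is more demanding than stability on quadratics.

**Our contribution.** We show that the interval and the disc constrain every deterministic first-order method with bounded steps. This includes methods with adaptive step-sizes, restarts, line searches and unlimited memory. We deduce the optimal trade-off between speed and amplification, up to constants in the exponent, and show that EE on GM-ODE attains it.

## 2 Summary of the results

A *method* $\mathcal A$ with budget $N\ge1$ receives a starting point $x_0$, evaluates $(f,\nabla f)$ at $N$ points, and returns a point $\mathcal A(f,x_0)$. Each query, and the output, is an arbitrary Borel function of $x_0$ and the earlier answers. The method may know $\mu,L,N$ and $d$.

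Consider all instances with $f\in\mathcal F_{\mu,L}$ and $\|x_0-x^*\|\le1$, in all dimensions.

- The method is **$\epsilon$-accurate** if $f(\mathcal A(f,x_0))-f^*\le\epsilon^2(f(x_0)-f^*)$ on all of them.
- It is **bounded** if, for some finite $R$, all its queries on these instances lie within distance $R$ of $x_0$. None of our bounds depends on $R$.
- Its **amplification** at scale $\delta$, and its overall amplification, are
$$B(\delta)=\sup\frac{\|\mathcal A(f,x_0)-\mathcal A(f,x_0')\|}{\delta},\qquad B=\sup_{0<\delta\le1}B(\delta).$$
The first supremum is over these instances and all $x_0'$ with $\|x_0'-x_0\|=\delta$.

Optimally tuned gradient descent needs about $\frac{\kappa-1}{2}\log\frac1\epsilon$ steps. For $\epsilon<1$ we therefore define the **speed-up**

$$S=\frac{(\kappa-1)\log(1/\epsilon)}{2N}.$$

Let $B^*$ be the infimum of $B$ over bounded $\epsilon$-accurate methods with budget $N$. Our main conclusion (Cor. 7) is that, for $\epsilon\le1/5$ and $14\le S\le\sqrt\kappa/9$,

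$$\epsilon^{-S/14}\le B^*\le\epsilon^{-65S},$$

and that EE achieves the upper bound.

The lower bound rests on the reduction to polynomials in Sec. 3. In Sec. 5 we show that, for fully accelerated methods, the instability already appears for polynomially small perturbations. We also remove the boundedness assumption when the perturbation acts on the objective.

## 3 Every method has a stability polynomial

Put $c=(L+\mu)/2$ and $r=(L-\mu)/2$. Let $\mathbb D=\{z\in\mathbb C:|z-c|\le r\}$ be the disc with diameter $[\mu,L]$. Let $\mathcal P_N$ be the set of real polynomials $P$ of degree at most $N$ with $P(0)=1$.

> **Theorem 1 (Stability polynomial).** Let $\mathcal A$ be a bounded $\epsilon$-accurate method with budget $N$ and amplification $B<\infty$. There exists $P\in\mathcal P_N$ such that
> $$\max_{[\mu,L]}|P|\le\epsilon\qquad\text{and}\qquad\max_{\mathbb D}|P|\le B.$$

The first inequality alone is the classical optimality of Krylov methods (Nemirovsky, 1992). The new point is that the same polynomial satisfies the second.

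*Proof sketch.* On a hard quadratic, the queries can be identified with polynomials. Fix a point $h$ inside the disc. We run the method on two rotated copies of the quadratic, in which the polynomial $p$ is displaced by $\pm\frac\delta2p(h)$ in an extra plane. The starting points are then $\delta$ apart, and the outputs are at least about $\delta|P(h)|$ apart.

Because $h$ lies inside $\mathbb D$, a single function in $\mathcal F_{\mu,L}$ reproduces the answers of both runs. Each run sees an exact quadratic, so the method cannot detect the perturbation and react to it. A minimax argument then makes $P$ independent of the quadratic. The full proof is in App. A. ∎

> **Corollary 2 (Gradient descent is the best contraction).** Every bounded method with budget $N$ that is $\epsilon$-accurate for some finite $\epsilon$ has
> $$B\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^N.$$
> Gradient descent with step $2/(L+\mu)$ attains equality.

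*Proof.* We may assume $B<\infty$. The maximum principle, applied to $P(z)/(z-c)^N$ outside $\mathbb D$, gives

$$|P(z)|\le B\max\{1,|z-c|/r\}^N. \tag{1}$$

Take $z=0$. For equality, recall that $x\mapsto x-\nabla f(x)/c$ is $(r/c)$-Lipschitz and does not increase $f$. ∎

## 4 Speed and stability

### 4.1 Acceleration forces amplification

We use two standard estimates from potential theory (see Ransford, 1995).

> **Lemma 3.** Let $P$ have degree at most $N$, and let $|P|\le M$ on an interval $I$ with left endpoint $\alpha>0$ and length $|I|$. Put $u=\log(|P|/M)$.
>
> (i) For all $z\in\mathbb C$, we have $u(z)\le2N\sqrt{|z-\alpha|/|I|}$.
>
> (ii) If $u(0)>0$, $k\ge1$ and $k^2\alpha\le|I|$, then $\max_{|z-\alpha|\le k^2\alpha}u(z)\ge\frac\pi4k\,u(0)$.

*Proof.* (i) The Bernstein–Walsh inequality gives $u\le NG$, where $G$ is the Green function of the complement of $I$ with pole at infinity. It satisfies

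$$1+\tfrac12G(z)^2\le\cosh G(z)=\frac{|z-\alpha|+\big|z-\alpha-|I|\big|}{|I|}\le1+\frac{2|z-\alpha|}{|I|}.$$

(ii) Call the maximum $V$. Then $V\ge u(0)>0$. On the upper unit half-disc, $w\mapsto u(\alpha+k^2\alpha w^2)$ is subharmonic. It is at most $0$ on the diameter and at most $V$ on the arc. Hence it is at most $\frac{2V}\pi\arg\frac{1+w}{1-w}$. At $w=i/k$ this gives $u(0)\le\frac{4V}\pi\arctan\frac1k\le\frac{4V}{\pi k}$. ∎

> **Theorem 4 (Lower bound).** Every bounded $\epsilon$-accurate method with speed-up $S\ge3$ has
> $$B\ge\epsilon^{\,1-S/7}.$$

*Proof.* Assume $B<\infty$ and take $P$ from Thm. 1. Put $t=\log(1/\epsilon)$ and $u=\log(|P|/\epsilon)$, so that $u(0)=t$. Lemma 3(i), with $I=[\mu,L]$ and $z=0$, gives $S\le\sqrt{\kappa-1}$. Hence $k=\pi S/8$ is admissible in Lemma 3(ii).

By (1), on the disc $|z-\mu|\le k^2\mu$ we have

$$u(z)\le\log\frac B\epsilon+\frac{Nk^2\mu}{r}=\log\frac B\epsilon+\frac{tk^2}S.$$

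Therefore

$$\log\frac B\epsilon\ge t\Big(\frac{\pi k}4-\frac{k^2}S\Big)=\frac{\pi^2}{64}\,tS\ge\frac{tS}7.\qquad∎$$

**Accelerated schemes are not contractive.** Suppose a bounded scheme uses one evaluation per step and satisfies $f(x_k)-f^*\le Ce^{-\rho k}(f(x_0)-f^*)$ on $\mathcal F_{\mu,L}$. As $N\to\infty$, its speed-up tends to $(\kappa-1)\rho/4$. If $\rho>28/(\kappa-1)$, then $B$ grows exponentially with $N$. Such a scheme cannot be non-expansive in any metric that is equivalent to the Euclidean one uniformly over the class. This holds whichever ODE and integrator produced it.

The next corollary answers the question of Attia and Koren (2021) for initialization stability, within bounded deterministic methods.

> **Corollary 5 (Convex objectives).** Let $A\ge400$. Suppose a method with budget $N$ is bounded on convex $L$-smooth functions with a minimizer, and guarantees
> $$f(\mathcal A(f,x_0))-f^*\le\frac{L\|x_0-x^*\|^2}{AN}$$
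> on this class. Then its amplification on this class is at least $2^{A/400}$.

*Proof.* Take $\kappa=AN/8$. Since $\|x_0-x^*\|^2\le2(f(x_0)-f^*)/\mu$, the method is $\frac12$-accurate on $\mathcal F_{\mu,L}$. Its speed-up satisfies $S\ge(A/8-1)\frac{\log2}2\ge A/24\ge14$. Thm. 4 gives $B\ge2^{S/14}\ge2^{A/400}$. ∎

Thus a rate $O(N^{-1-\alpha})$ with $\alpha>0$ costs amplification $\exp(\Omega(N^\alpha))$. A polynomially stable method improves on the $1/N$ rate of gradient descent by at most a factor $O(\log N)$.

### 4.2 Explicit Euler attains the trade-off

For $a\in[1/\kappa,1/\sqrt\kappa]$, choose

$$s=\frac1L,\qquad m=\frac{1+\kappa a^2}{1+a}\sqrt s,\qquad n=\frac{a(1-a)(\kappa a-1)}{(1+a)^2},\qquad q=\frac{2a}{(1+a)\sqrt s}. \tag{2}$$

With $\beta=\frac{1-a}{1+a}$, the two ends of this curve are familiar methods.

| | $a$ | $m$ | $n$ |
|---|---|---|---|
| Gradient descent | $1/\kappa$ | $\sqrt s$ | $0$ |
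| Nesterov's method | $1/\sqrt\kappa$ | $(1+\beta)\sqrt s$ | $\beta^2$ |

> **Theorem 6 (Speed and amplification of EE).** Run $N$ steps of EE with parameters (2) and $v_0=0$, and return $x_N$. This method is bounded and $5e^{-aN/2}$-accurate, and
> $$B\le\exp(2\kappa a^2N).$$

The proof is in App. B. The convergence exponent is linear in $a$, while the amplification exponent is quadratic in $a$. This is the relation that Thm. 4 imposes on all methods.

> **Corollary 7 (Optimal trade-off).** If $\epsilon\le1/5$ and $14\le S\le\sqrt\kappa/9$, then $\epsilon^{-S/14}\le B^*\le\epsilon^{-65S}$. EE on GM-ODE achieves the upper bound.

*Proof.* The lower bound follows from Thm. 4. For the upper bound, put $t=\log(1/\epsilon)$ and $a=4t/N=8S/(\kappa-1)$. The assumptions give $\kappa\ge81$ and $1/\kappa\le a\le1/\sqrt\kappa$. The accuracy in Thm. 6 is $5\epsilon^2\le\epsilon$, and $\log B\le64St\,\kappa/(\kappa-1)\le65St$. ∎

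## 5 Behaviour under other perturbations

**Perturbations of a given size.** An amplification of order $\epsilon^{-S}$ can only act on very small perturbations, since both outputs are close to $x^*$. The next result covers larger scales.

> **Theorem 8 (Finite perturbations).** Let $\kappa\ge5$, $\epsilon\le1/2$ and $\delta\le(\kappa+N)^{-6}$. Put $\theta=\min\{1,\frac{\log(1/\delta)}{4N}\}$. If $\theta S\ge100$, then every bounded $\epsilon$-accurate method with budget $N$ has
> $$B(\delta)\ge\tfrac12\,\epsilon^{\,1-\theta S/500}.$$

For example, take $\epsilon=1/2$, $N\le C\sqrt\kappa$ and $\kappa$ large. Then $B(\delta)\ge\frac14\delta^{-c_0}$ throughout the range $e^{-4N}\le\delta\le(\kappa+N)^{-6}$, where $c_0>0$ depends only on $C$. This holds even if the method is designed for the given $\delta$.

**Perturbations of the objective.** Here the boundedness assumption can be dropped.

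> **Proposition 9.** Let $\kappa>4$, and let $\mathcal A$ be any $\epsilon$-accurate method with budget $N$. Suppose that, for all $f,f'\in\mathcal F_{\mu,L}$ on a common space,
> $$\|\mathcal A(f,0)-\mathcal A(f',0)\|\le\frac\Gamma L\sup_x\|\nabla f(x)-\nabla f'(x)\|.$$
> If $S'=\frac{(\kappa/4-1)\log(1/\epsilon)}{2(N+1)}\ge3$, then $1+\Gamma\ge\epsilon^{\,1-S'/7}$.

Both proofs are in App. C.

## 6 Conclusion

Among bounded deterministic first-order methods, a speed-up $S$ over gradient descent costs amplification $(1/\epsilon)^{\Theta(S)}$. Explicit Euler on GM-ODE already pays this minimal price, so a better model or integrator can improve only the constant in the exponent.

The sharp constant remains open. Our lower bounds are worst-case over all dimensions, and they do not address randomized methods whose stability is measured in distribution.

# Appendix: Proofs

## A Proof for Theorem 1

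We use the interpolation theorem of Taylor et al. (2017), in the symmetric form also used by Pasechnyuk-Vilensky and Takáč (2026). For two triples $(x,g,\varphi)$ and $(x',g',\varphi')$, define their *slack* as

$$r^2\|x-x'\|^2-\|g-g'-c(x-x')\|^2-4r\,\big|\varphi-\varphi'-\tfrac12\langle g+g',x-x'\rangle\big|. \tag{3}$$

A finite set of triples has the form $(x,\nabla f(x),f(x))$ for some $f\in\mathcal F_{\mu,L}$ if and only if every pair has nonnegative slack.

Fix $\gamma\in(0,1)$. Put $\mathbb D_\gamma=\{z:|z-c|\le(1-\gamma)r\}$ and $I_\gamma=\mathbb D_\gamma\cap\mathbb R$. Let $\nu$ be a probability measure on $I_\gamma$ with infinite support. Let $E$ be the space of real polynomials in $\lambda$ of degree at most $N$, with the inner product of $L^2(\nu)$. For $h\in\mathbb C$, put

$$K_\nu(h)=\max\{|p(h)|:p\in E,\ \|p\|=1\}\ge1.$$

> **Lemma 10 (One quadratic).** For every bounded $\epsilon$-accurate method with budget $N$, there is $P\in\mathcal P_N$ such that $\int\lambda(P^2-\epsilon^2)\,d\nu\le0$ and
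> $$B(\delta)\ge(1-\gamma/8)\,|P(h)|\qquad\text{whenever }h\in\mathbb D_\gamma\text{ and }\delta K_\nu(h)<\gamma/4.$$

We prove the lemma in A.1–A.3 and deduce Thm. 1 in A.4.

### A.1 Two compatible copies of a quadratic

Fix $h$ and $\delta$ as in the lemma. View $\mathbb C$ as a real plane with $\alpha\cdot\alpha'=\operatorname{Re}(\alpha\overline{\alpha'})$. The real-linear map $\ell(p)=\frac\delta2p(h)$ from $E$ to $\mathbb C$ has norm $\eta<\gamma/8$. Define

$$J_\pm:E\to E\oplus\mathbb C,\qquad J_\pm p=\big((I-\ell^*\ell)^{1/2}p,\ \pm\ell(p)\big).$$

Both maps are isometries, and

$$\langle J_+p,J_-p'\rangle=\langle p,p'\rangle-2\,\ell(p)\cdot\ell(p'). \tag{4}$$

In particular $\|J_+1-J_-1\|=\delta$. For $p,p'\in E$ and $e=p-p'$,

$$\begin{aligned}\|J_+p-J_-p'\|^2&=\|e\|^2+4|\ell(p)|^2-4\,\ell(p)\cdot\ell(e)\\&\ge4(1-\eta^2)|\ell(p)|^2\ \ge\ (1-\gamma/8)^2\delta^2|p(h)|^2.\end{aligned} \tag{5}$$

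Now let $p,p'$ have degree at most $N-1$. Let $w,w'$ be orthogonal to $E\oplus\mathbb C$ in some larger Euclidean space. Consider the triples

$$\begin{aligned}x&=J_+p+w,&g&=J_+(\lambda p)+cw,&\varphi&=\tfrac12\langle g,x\rangle,\\x'&=J_-p'+w',&g'&=J_-(\lambda p')+cw',&\varphi'&=\tfrac12\langle g',x'\rangle.\end{aligned} \tag{6}$$

**Claim.** Their slack is at least

$$\gamma r^2\max\big\{|\ell(p)|^2,\ \tfrac12\|p-p'\|^2\big\}. \tag{7}$$

To see this, put $\alpha=\ell(p)$, $\alpha'=\ell(p')$, $\sigma=\alpha+\alpha'$ and $\tau=\alpha-\alpha'$. Then $|\tau|\le\eta\|e\|$ and $4\alpha\cdot\alpha'=|\sigma|^2-|\tau|^2$. Since $\ell(\lambda p)=h\alpha$ and $\ell(\lambda p')=h\alpha'$, Eq. (4) gives

$$\begin{aligned}\|x-x'\|^2&=\|e\|^2+|\sigma|^2-|\tau|^2+\|w-w'\|^2,\\\|g-g'-c(x-x')\|^2&=\|(\lambda-c)e\|^2+|h-c|^2(|\sigma|^2-|\tau|^2).\end{aligned}$$

The quantity inside the absolute value in (3) equals

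$$\tfrac12\big(\langle g,x'\rangle-\langle g',x\rangle\big)=(h\alpha')\cdot\alpha-(h\alpha)\cdot\alpha'=2\operatorname{Im}(h)\operatorname{Im}(\alpha\overline{\alpha'}).$$

Its modulus is at most $r|\sigma||\tau|$, because $\operatorname{Im}(\sigma\bar\tau)=-2\operatorname{Im}(\alpha\overline{\alpha'})$. On $\mathbb D_\gamma$ we have $r^2-|z-c|^2\ge\gamma r^2$. So the slack is at least

$$r^2\big(\gamma\|e\|^2+\gamma|\sigma|^2-|\tau|^2-4|\sigma||\tau|\big)\ge r^2(\gamma-\eta^2-2\eta)(\|e\|^2+|\sigma|^2)\ge\tfrac12\gamma r^2(\|e\|^2+|\sigma|^2).$$

Finally, $\|e\|^2+|\sigma|^2\ge|\tau|^2+|\sigma|^2\ge2|\alpha|^2$. This proves (7).

### A.2 One run

A general method may query outside the span of its gradients. We handle this with a resisting oracle (Nemirovsky, 1992), guided by a random frame as in Woodworth and Srebro (2016).

Let $\phi_1,\dots,\phi_{N+1}$ be the orthonormal basis of $E$ obtained by Gram–Schmidt from $\lambda,\lambda^2,\dots,\lambda^N,1$, in this order. For large $d$, let $U:E\to\mathbb R^d$ be a uniformly random isometry, and put $u_j=U\phi_j$. Independently, draw $\xi\sim\mathcal N(0,dI)$. Start the method at $x_0=\xi+U1$.

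Write its queries as $x_0+y_0,\dots,x_0+y_{N-1}$ and its output as $x_0+y_N$. We build an isometry $\tilde U$, with $\tilde U\phi_j=\tilde u_j$, during the run. Once $y_k$ is known, for $0\le k\le N$, let $\tilde u_{k+1}$ be the normalized projection of $u_{k+1}$ onto the orthogonal complement of

$$Y_k=\operatorname{span}\{y_0,\dots,y_k,\tilde u_1,\dots,\tilde u_k\}.$$

Put

$$p_k=1+\sum_{j\le k}\langle y_k,\tilde u_j\rangle\phi_j,\qquad w_k=y_k-\tilde U(p_k-1).$$

Then $\deg p_k\le k$ and $p_k(0)=1$. For $k<N$, answer the query with

$$g_k=\tilde U(\lambda p_k)+cw_k,\qquad\varphi_k=\tfrac12\int\lambda p_k^2\,d\nu+\tfrac c2\|w_k\|^2. \tag{8}$$

This answer involves only $\tilde u_1,\dots,\tilde u_{k+1}$, which are already defined.

**The frame barely changes.** Suppose first that $x_0\sim\mathcal N(0,dI)$ is independent of $U$. Given $x_0,u_1,\dots,u_k$, the space $Y_k$ is determined and has dimension at most $2N+1$. The vector $u_{k+1}$ is uniform on the unit sphere of a subspace of dimension $d-k$. Hence $u_{k+1}\notin Y_k$ almost surely, and the expected squared norm of its projection onto $Y_k$ is at most $(2N+1)/(d-N)$.

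The actual law of $(x_0,U)$ is absolutely continuous with respect to this product law. It is within $d^{-1/2}$ of it in total variation, because $\|U1\|=1$. So the construction is almost surely well defined, and

$$\|\tilde U-U\|\to0\quad\text{in probability as }d\to\infty. \tag{9}$$

**The answers come from a quadratic.** Each $w_k$ is orthogonal to all of $\tilde u_1,\dots,\tilde u_{N+1}$. Put $x^*=x_0-\tilde U1$, so that $x_0+y_k=x^*+\tilde Up_k+w_k$. Then (8) gives the exact gradients and values of

$$Q(x^*+\tilde Up+w)=\tfrac12\int\lambda p^2\,d\nu+\tfrac c2\|w\|^2\qquad(p\in E,\ w\perp\tilde UE).$$

We have $Q\in\mathcal F_{\mu,L}$ and $\|x_0-x^*\|=1$. Accuracy therefore gives

$$\int\lambda(p_N^2-\epsilon^2)\,d\nu\le0. \tag{10}$$

Boundedness for $k<N$, and accuracy for $k=N$, bound all $\|p_k\|$ and $\|w_k\|$ uniformly in $d$.

**Choice of $P$.** The laws of $(p_0,\dots,p_N)$ live on a fixed compact set. Restrict to a sequence of dimensions along which they converge weakly. Choose $(P_0,\dots,P_N)$ in the support of the limit, and put $P=P_N$. Then every $P_k$ lies in $\mathcal P_N$, and $P$ satisfies (10). For every $\omega>0$,

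$$\liminf_{d}\ \Pr\Big(\max_k\|p_k-P_k\|<\omega\Big)>0. \tag{11}$$

These choices do not depend on $h$ or $\delta$.

### A.3 Coupling two runs

The functions $P$ and $K_\nu$ are continuous, and no $P_k$ is the zero polynomial. So it suffices to prove the bound of Lemma 10 when $P_k(h)\ne0$ for all $k$.

Let $O:E\oplus\mathbb C\to\mathbb R^d$ be a uniformly random isometry, independent of $\xi$. Perform the construction of A.2 twice, with the same $\xi$ and with $U^\pm=OJ_\pm$. Each run has the law studied in A.2, and $\|x_0^+-x_0^-\|=\delta$.

Below, $o(1)$ denotes convergence to zero in probability. The bounded vector $w_k^\pm$ is a function of $(\xi,U^\pm)$. By (9), its projection onto $U^\pm E$ is $o(1)$. Given $(\xi,U^\pm)$, the rest of the range of $O$ is a uniformly random plane orthogonal to $U^\pm E$. The projection of $w_k^\pm$ onto this plane is thus also $o(1)$.

Hence $w_k^\pm=\hat w_k^\pm+o(1)$, with $\hat w_k^\pm$ orthogonal to the range of $O$. It follows that

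$$x_0^\pm+y_k^\pm-\xi=OJ_\pm p_k^\pm+\hat w_k^\pm+o(1),\qquad g_k^\pm=OJ_\pm(\lambda p_k^\pm)+c\hat w_k^\pm+o(1). \tag{12}$$

The first identity holds for $k\le N$ and the second for $k<N$. After translation by $\xi$, the triples of the two runs are therefore bounded and within $o(1)$ of triples of the form (6).

Collect the $2N$ triples of the two runs. Add the triple $(x^{*,+},0,0)$, where $x^{*,+}$ minimizes the quadratic $Q^+$ of the $+$ run. In (6), this triple corresponds to $p=0$ and $w=0$. Take $\omega$ so small that $|p_k^+(h)|\ge|P_k(h)|/2$ for all $k$ on the event in (11) for the $+$ run. On this event there are three kinds of pairs.

1. Both triples come from $Q^+$, or both come from $Q^-$. Their slack is nonnegative, with no error term.
2. One is the $k$-th query of the $+$ run, and the other is a query of the $-$ run. By (7), the slack is at least $\gamma r^2\delta^2|P_k(h)|^2/16-o(1)$.
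3. One is the added minimizer, and the other is the $k$-th query of the $-$ run. Since $p_k^-(0)=1$, we have $\|p_k^-\|\ge1/K_\nu(0)$. By (7), the slack is at least $\gamma r^2/(2K_\nu(0)^2)-o(1)$.

By (11), for large $d$ there is an outcome in this event for which all slacks are nonnegative and all errors in (12) are below $\omega$. Fix such an outcome. The interpolation theorem gives a single $f\in\mathcal F_{\mu,L}$ that matches all the triples exactly. Its minimizer is $x^{*,+}$, which is at distance $1$ from $x_0^+$.

The method is deterministic, so its runs on $f$ from $x_0^+$ and $x_0^-$ are the two runs we constructed. By (12) with $k=N$, and by (5),

$$\|\mathcal A(f,x_0^+)-\mathcal A(f,x_0^-)\|\ge\|J_+p_N^+-J_-p_N^-\|-2\omega\ge(1-\gamma/8)\,\delta\,\big(|P(h)|-\omega K_\nu(h)\big)-2\omega.$$

Letting $\omega\to0$ proves Lemma 10. ∎

### A.4 Removing the dependence on $\nu$

Let $\mathcal K$ be the set of $P\in\mathcal P_N$ with $\max_{\mathbb D_\gamma}|P|\le B/(1-\gamma/8)$. It is compact and convex. Put

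$$\Phi(P,\nu)=\int\lambda(P^2-\epsilon^2)\,d\nu.$$

Lemma 10, with $\delta$ small, gives $\min_{P\in\mathcal K}\Phi(P,\nu)\le0$ for every probability measure $\nu$ on $I_\gamma$ with infinite support. These measures form a convex set. The function $\Phi$ is continuous, convex in $P$ and linear in $\nu$. The minimax theorem of Sion (1958), which needs compactness on one side only, gives a single $P\in\mathcal K$ with $\Phi(P,\nu)\le0$ for all such $\nu$.

Concentrating $\nu$ near a point shows that $|P|\le\epsilon$ on $I_\gamma$. Finally, let $\gamma\to0$ and take a convergent subsequence of these polynomials. The limit satisfies Thm. 1. ∎

## B Proof for Theorem 6

**Amplification.** Put $\zeta_k=x_k+mv_k$, $\sigma=n\sqrt s/m$ and $T(x)=x-m\sqrt s\,\nabla f(x)$. Since $1-q\sqrt s=\beta$, EE becomes

$$x_{k+1}=T(x_k)+\sigma(x_k-\zeta_k),\qquad\zeta_{k+1}=x_k+(\beta-\sigma)(\zeta_k-x_k).$$

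The map $T$ is non-expansive, because $m\sqrt s\le2/L$. Also,

$$0\le\sigma=\beta\,\frac{a(\kappa a-1)}{1+\kappa a^2}\le\min\{\beta,\kappa a^2\}.$$

So $\zeta_{k+1}$ is a convex combination of $x_k$ and $\zeta_k$. For two runs, the quantity $\max\{\|x_k-x_k'\|,\|\zeta_k-\zeta_k'\|\}$ therefore grows by a factor of at most $1+2\kappa a^2$ per step. Since $\zeta_0=x_0$, we get $B\le e^{2\kappa a^2N}$.

**Accuracy.** This part is the estimate-sequence argument of Nesterov (2004). Translate so that $x^*=0$ and $f^*=0$, and write $g_k=\nabla f(x_k)$. Put

$$z_k=x_k-\frac{\kappa a-1}{1+a}\sqrt s\,v_k,\qquad\bar x_k=(1+a)x_k-az_k.$$

Substituting (2) into EE gives $\bar x_0=z_0=x_0$ and

$$\bar x_{k+1}=x_k-\frac{g_k}L,\qquad z_{k+1}=(1-a)z_k+ax_k-\frac a\mu g_k.$$

Smoothness, strong convexity and convexity of the squared norm give

$$\begin{aligned}f(\bar x_{k+1})&\le(1-a)\big[f(\bar x_k)+\langle g_k,x_k-\bar x_k\rangle\big]+a\big[\langle g_k,x_k\rangle-\tfrac\mu2\|x_k\|^2\big]-\tfrac1{2L}\|g_k\|^2,\\\tfrac\mu2\|z_{k+1}\|^2&\le(1-a)\tfrac\mu2\|z_k\|^2+a\tfrac\mu2\|x_k\|^2-a\langle g_k,(1-a)z_k+ax_k\rangle+\tfrac{a^2}{2\mu}\|g_k\|^2.\end{aligned}$$

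Add the two lines. The inner products sum to $(1-a)\langle g_k,(1+a)x_k-\bar x_k-az_k\rangle=0$, and $a^2/\mu\le1/L$. So the energy $\mathcal E_k=f(\bar x_k)+\frac\mu2\|z_k\|^2$ satisfies

$$\mathcal E_k\le(1-a)^k\mathcal E_0\le2e^{-ak}f(x_0).$$

Both $\|\bar x_k\|$ and $\|z_k\|$ are at most $\sqrt{2\mathcal E_k/\mu}$. Hence $\|x_k-\bar x_k\|\le a\|z_k-\bar x_k\|\le2a\sqrt{2\mathcal E_k/\mu}$. The function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla f\|^2\le2Lf$. Therefore

$$\sqrt{f(x_k)}\le(1+2a\sqrt\kappa)\sqrt{\mathcal E_k}\le3\sqrt2\,e^{-ak/2}\sqrt{f(x_0)}.$$

This proves both accuracy and boundedness. ∎

## C Proofs for Section 5

### Proof of Theorem 8

Assume $B(\delta)<\infty$, and put $t=\log(1/\epsilon)$. Take $\gamma=2/(\kappa-1)$. Then $I=I_\gamma=[2\mu,L-\mu]$ and $|I|\ge(\kappa-1)\mu/2$. Let $D\subset\mathbb D_\gamma$ be the disc with diameter $[2\mu,2\mu+\theta^2|I|]$.

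**A polynomial at scale $\delta$.** Let $\nu_0$ be the arcsine law on $I$. Consider the measures $\nu=(\nu_0+\kappa\nu')/(1+\kappa)$, where $\nu'$ is any probability measure on $I$.

The orthonormal polynomials of $\nu_0$ are $1$ and $\sqrt2\,T_j$, where $T_j$ are the Chebyshev polynomials of $I$. By Lemma 3(i), $|T_j|\le e^{2N\theta}\le\delta^{-1/2}$ on $D$ for $j\le N$. So, for $h\in D$,

$$\delta K_\nu(h)\le\sqrt{\delta(1+\kappa)(2N+1)}\le\sqrt2\,(\kappa+N)^{-2}<\gamma/4.$$

Thus Lemma 10 applies on all of $D$. Repeat the minimax argument of A.4 with this convex family of measures and with $\mathcal K=\{P\in\mathcal P_N:\max_D|P|\le2B(\delta)\}$. We obtain $P\in\mathcal K$ with $\Phi(P,\nu)\le0$ for the whole family. Taking $\nu'$ to be a point mass at $\lambda\in I$ gives

$$\kappa\lambda P(\lambda)^2\le\epsilon^2(\kappa\lambda+L)\le2\epsilon^2\kappa\lambda.$$

Hence $|P|\le\sqrt2\,\epsilon$ on $I$.

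**Growth on $D$.** Put $u=\log(|P|/(\sqrt2\epsilon))$ and $b=\max\{0,\max_Du\}$. Since $\epsilon\le1/2$, we have $u(0)\ge t/2$. Lemma 3(i) at $z=0$ gives $S\le4\sqrt{\kappa-1}$.

Put $k=\theta S/100\ge1$ and $\rho=2\mu k^2$. The bound on $S$ shows that $\rho$ is at most $\theta^2|I|/2$, the radius of $D$. Lemma 3(i) also gives $u\le3N\theta$ on the concentric disc of twice that radius. By Hadamard's three-circles theorem, for $|z-2\mu|\le\rho$,

$$u(z)\le b+3N\theta\log_2\Big(1+\frac{2\rho}{\theta^2|I|}\Big)\le b+\frac{9N\rho}{\theta|I|}\le b+\frac{18\,tk^2}{\theta S}=b+0.18\,tk.$$

Lemma 3(ii) now gives $b\ge(\pi/8-0.18)\,tk\ge t\theta S/500>0$. Therefore

$$2B(\delta)\ge\max_D|P|=\sqrt2\,\epsilon\,e^b\ge\epsilon^{\,1-\theta S/500}.\qquad∎$$

### Proof of Proposition 9

We turn $\mathcal A$ into a bounded method for $\mathcal F_{2\mu,L/2}$. Fix $\tau\in(0,1]$. Choose a smooth radial cutoff $\chi$ with values in $[0,1]$ that equals $1$ for $\|y\|\le3+\epsilon\sqrt\kappa$, vanishes for $\|y\|\ge R$, and satisfies

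$$\|y\|\,\|\nabla\chi(y)\|+\|y\|^2\,\|\nabla^2\chi(y)\|\le\tau.$$

A slowly varying function of $\log\|y\|$ has these properties, with $R$ independent of $d$. For $f\in\mathcal F_{2\mu,L/2}$, put

$$\psi_{x_0}(y)=f(x_0+y)-f(x_0)-\mu\|y\|^2,\qquad F_{x_0}(y)=\mu\|y\|^2+\chi(y)\psi_{x_0}(y).$$

Suppose $\|x_0-x^*\|\le2$. For $\|y\|\ge1$, we have $|\psi_{x_0}|=O(L\|y\|^2)$ and $\|\nabla\psi_{x_0}\|=O(L\|y\|)$, with absolute constants. So, almost everywhere,

$$\nabla^2F_{x_0}(y)=\chi\nabla^2f(x_0+y)+2\mu(1-\chi)I+O(\tau L).$$

If $\tau$ is a small enough multiple of $1/\kappa$, this shows $F_{x_0}\in\mathcal F_{\mu,L}$.

Define $\mathcal A'(f,x_0)=x_0+\mathcal A(F_{x_0},0)$. This method needs at most $N+1$ evaluations of $f$, all within distance $R$ of $x_0$, so it is bounded.

Let $\|x_0-x^*\|\le1$. The minimizer of $F_{x_0}$ is $x^*-x_0$, and the output of $\mathcal A$ lies within $\epsilon\sqrt\kappa$ of it. Both points lie in the region where $F_{x_0}(y)=f(x_0+y)-f(x_0)$. Hence $\mathcal A'$ is $\epsilon$-accurate.

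Finally, let $\|x_0'-x_0\|=\delta\le1$. The function $\psi_{x_0}-\psi_{x_0'}$ vanishes at $0$ and has gradient of norm at most $L\delta/2$. Thus

$$\sup_y\|\nabla F_{x_0}(y)-\nabla F_{x_0'}(y)\|\le(1+\tau)L\delta/2\le L\delta.$$

So $\mathcal A'$ has amplification at most $1+\Gamma$. Its speed-up on $\mathcal F_{2\mu,L/2}$ is $S'$, and Thm. 4 completes the proof. ∎
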